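# Alternating Least Squares in Hilbert Tensor Spaces: Norm Convergence and a Sharp Condition Number Threshold for Rank One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor formats are designed for problems in function spaces, but the global convergence theory of the alternating least squares (ALS) method depends on finite dimension. We study unregularised ALS for symmetric coercive problems in infinite-dimensional tensor spaces. For rank-one tensors of order $d$ in a Hilbert tensor product, we determine the critical condition number $\kappa_d$. Below it, ALS converges in norm for all right-hand sides and initial guesses. Above it, the iterates may have no convergent subsequence. We have $\kappa_2=17+12\sqrt2$, and $\kappa_d$ decreases to about $15.34$. No restriction on the condition number is needed if the energy space is compactly embedded in the underlying tensor product, or if the operator is a norm limit of sums of Kronecker products. In these two cases ALS also converges in every tree format, from every initial guess, for right-hand sides outside a meagre set.

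**Keywords:** tensor format, alternating least squares optimisation, proper generalised decomposition, Hilbert tensor space, Łojasiewicz–Simon inequality.

**MSC:** 15A69, 46M05, 49M20, 65J10, 65K05.

## 1 Introduction

Low-rank tensor formats are used for elliptic equations in many variables and for equations with random or parametric coefficients [13, 22]. These problems are posed in function spaces. Convergence of an iteration on each grid does not tell us whether it converges in the function space, or how it behaves under refinement.

Let $\mathcal V$ be a real Hilbert space of tensors of order $d\ge2$. We minimise
$$f(v):=\tfrac12\langle Av,v\rangle-\langle b,v\rangle,$$
where $b\in\mathcal V$ and $A$ is bounded, self-adjoint and coercive. The extreme points of the spectrum of $A$ are $0<\alpha\le\beta$, and $\kappa(A):=\beta/\alpha$. A tensor format is a multilinear map $U:P_1\times\dots\times P_L\to\mathcal V$. With $F:=f\circ U$, one sweep of the ALS algorithm computes the minimum norm solutions
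$$p_\mu^{k+1}:=\operatorname{argmin}_{q\in P_\mu}F(p_1^{k+1},\dots,p_{\mu-1}^{k+1},q,p_{\mu+1}^k,\dots,p_L^k),\qquad \mu=1,\dots,L .$$
We ask whether the tensors $v_k:=U(p^k)$ converge in norm.

In finite dimension, Espig, Hackbusch and Khachatryan [8] proved convergence for arbitrary formats if the parameters are bounded and one accumulation point is isolated. Under a further rank condition they showed that accumulation points are critical. The rank-one case was studied in [9, 21, 28] and settled by Uschmajew [26] with the Łojasiewicz inequality. Generic linear convergence is due to Hu and Li [16]. For higher ranks, see [15, 19, 23]. The global arguments extract convergent subsequences from bounded sequences, which is not possible in the present setting.

In function spaces, rank-one ALS is the inner iteration of the proper generalised decomposition [2, 22]. The outer greedy iteration is analysed in [6, 11, 18] under the hypothesis that the inner minimisation problems are solved. For the inner iteration we know of convergence proofs only in special situations, such as the case in which it is a power method [18] and parametric problems with small data [4].

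To state the results, put
$$c_d^2:=\min_{t>0}\ \frac{t}{(1+t)\bigl(1-(1+t/d)^{-d}\bigr)},\qquad \kappa_d:=\frac{1+c_d}{1-c_d}.\tag{1}$$
The quotient is less than $1$ and tends to $1$ as $t\to0$ and $t\to\infty$. It decreases with $d$. One finds $\kappa_2=17+12\sqrt2\approx33.97$, $\kappa_3\approx24.7$ and $\lim\kappa_d\approx15.34$.

- **The threshold.** In a Hilbert tensor product, rank-one ALS converges for all $b$ and all initial guesses if $\kappa(A)<\kappa_d$ (Theorem 4.7). For every $\kappa>\kappa_d$ there is a problem with $\kappa(A)\le\kappa$ on which it has no convergent subsequence (Theorem 5.2). Thus Uschmajew's theorem does not extend to general coercive operators.
- **Differential equations.** Rank-one ALS converges for all $b$, all initial guesses and every condition number in two classes of problems (Theorem 4.7). The first contains symmetric coercive elliptic equations with bounded measurable coefficients on bounded product domains. The second contains such equations depending continuously on parameters from compact sets.
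- **Higher ranks.** In both classes, ALS converges in the Tucker, tensor train and hierarchical formats, from every initial guess, if $b$ lies outside a meagre set. Nothing is assumed about the parameters or ranks of the iterates.
- **Discretisation.** For rank one in these cases, with $b$ outside the meagre set, the stopping tolerance $\varepsilon$ is met after $O(\log(1/\varepsilon))$ sweeps. The bound is uniform over all sufficiently fine nested discretisations and all initial guesses below a fixed negative energy (Theorem 4.8).

The limits are stationary points and need not be minimisers. We do not decide the case $\kappa(A)=\kappa_d$, nor whether the meagre set is needed for higher ranks. Canonical formats of rank greater than one are not treated.

Section 2 describes the formats, and Section 3 collects the projection properties of ALS. Section 4 proves compactness and convergence. The divergent iteration is constructed in Section 5. Section 6 contains the applications to differential equations.

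## 2 Description of Tree Formats in Hilbert Spaces

**Notation 2.1 (Tensor spaces).** For $1\le\mu\le d$, let $V_\mu\subseteq H_\mu$ be separable real Hilbert spaces with continuous and dense embedding. The Hilbert tensor product $\mathcal H:=H_1\otimes\dots\otimes H_d$ has norm $|\cdot|$. We work in the intersection space [13]
$$\mathcal V:=\bigcap_{\mu=1}^d H_1\otimes\dots\otimes V_\mu\otimes\dots\otimes H_d,\qquad \|v\|^2:=\frac1d\sum_{\mu=1}^d\|v\|_{(\mu)}^2,$$
where $\|\cdot\|_{(\mu)}$ is the norm of the $\mu$-th space. If $V_\mu=H_\mu$ with equal norms for all $\mu$, then $\mathcal V=\mathcal H$. We call this the *product case*.

For $d<\mu\le L$, set $V_\mu=H_\mu=\mathbb R$. Given $S\subset\{1,\dots,L\}$, the spaces $\mathcal H_S$ and $\mathcal V_S$ are formed in the same way from the factors in $S$. Let $M_S(v):\mathcal H_{S^c}\to\mathcal H_S$ be the matricisation of $v$. The definitions give
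$$|M_S(v)y|\le|v||y|,\qquad \|M_S(v)y\|\le C\|v\||y|,\qquad \|y_1\otimes\dots\otimes y_m\|\le C\sum_i\|y_i\|\prod_{j\ne i}|y_j|,\tag{2}$$
where the $y_i$ belong to disjoint sets of indices.

**Definition 2.2 (Tree format).** Take a tree with nodes $1,\dots,L$ and an integer $r_e\ge1$ for each edge $e$. Put $P_\mu:=V_\mu\otimes\bigotimes_{e\ni\mu}\mathbb R^{r_e}$. The *tree format* $U$ contracts the components along all edges. The linear map obtained from $U$ by fixing all components of $p$ except the $\mu$-th is denoted by $W_\mu(p)$.

A path gives the tensor train format, a star the Tucker format, and a binary tree the hierarchical format. The *rank-one format* is a path with $L=d$ and all $r_e=1$.

**Notation 2.3 (Minimal subspaces).** Removing an edge $e$ splits the nodes into two *sides* $S$ and $S^c$. Put $Z_S(v):=\operatorname{range}M_S(v)$. Its dimension is the *rank of $v$ at $e$*. We say that $v$ has *full rank* if this rank equals $r_e$ for every $e$. Let $\mathcal S_\mu$ be the set of components of the tree with the node $\mu$ deleted. If all ranks of $v$ are finite, define
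$$T_\mu(v):=V_\mu\otimes\bigotimes_{S\in\mathcal S_\mu}Z_S(v).$$

**Proposition 2.4.**

(i) *If $v\in\mathcal V$ has finite ranks, then $v\in T_\mu(v)$. For $S\in\mathcal S_\mu$ we have $Z_{S^c}(v)\subseteq V_\mu\otimes\bigotimes_{S'\in\mathcal S_\mu\setminus\{S\}}Z_{S'}(v)$.*

(ii) *If $v=U(p)$, its ranks are at most $r_e$. The range of $W_\mu(p)$ is closed and contains $T_\mu(v)$. It equals $T_\mu(v)$ if $v$ has full rank.*

*Proof.* (i) The orthogonal projections onto the spaces $Z_S(v)$ fix $v$. Hence $v\in H_\mu\otimes\bigotimes_S Z_S(v)$, and the coefficients lie in $V_\mu$ by (2). Contraction over $S$ gives the inclusion.

(ii) Contracting the components in a side $S$ of $e$ yields $r_e$ tensors. Their span $Y_S$ contains $Z_S(v)$, and $\operatorname{range}W_\mu(p)=V_\mu\otimes\bigotimes_{S\in\mathcal S_\mu}Y_S$. By (2), this space is isomorphic to a finite power of $V_\mu$. ∎

The next lemma adapts the usual coordinates on manifolds of fixed rank [14, 27].

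**Lemma 2.5.** *Let $\bar v\in\mathcal V$ have full rank. There are a product $X=X_1\times\dots\times X_L$ of closed affine subspaces $X_\mu\subseteq P_\mu$, an open neighbourhood $\mathcal N\subseteq\mathcal V$ of $\bar v$, and a smooth map $\psi:\mathcal N\to X$ with the following properties.*

(i) *If $v\in\mathcal N$ has ranks at most $r_e$, then $v$ has full rank and $U(\psi(v))=v$.*

(ii) *We have $\psi(U(x))=x$ on the open set $O:=\{x\in X:U(x)\in\mathcal N\}$.*

*Proof.* Choose a root. For every other node $\mu$, let $M_\mu$ and $Z_\mu$ refer to the subtree rooted at $\mu$. Let $E_\mu$ be an isometry from a Euclidean space onto $Z_\mu(\bar v)$. Adjoints and pseudoinverses are taken with respect to $|\cdot|$. Define
$$K_\mu(v):=E_\mu^*M_\mu(v)M_\mu(\bar v)^+E_\mu,\qquad B_\mu(v):=M_\mu(v)M_\mu(\bar v)^+E_\mu K_\mu(v)^{-1}.$$
Let $\mathcal N$ be the set on which all $K_\mu$ are invertible. It contains $\bar v$, and $E_\mu^*B_\mu=\mathrm{id}$.

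Put $\hat E_\mu:=\mathrm{id}\otimes\bigotimes_\nu E_\nu$, where $\nu$ runs through the children of $\mu$. By Proposition 2.4, $E_\mu=\hat E_\mu\bar p_\mu$ with $\bar p_\mu:=\hat E_\mu^*E_\mu$. Set
$$X_\mu:=\{p_\mu:\bar p_\mu^*p_\mu=\mathrm{id}\},\qquad \psi_\mu(v):=\hat E_\mu^*B_\mu(v).$$
At the root, set $X_\mu:=P_\mu$ and $\psi_\mu(v):=\hat E_\mu^*v$. Then $\psi$ maps into $X$, and it is smooth by (2).

In the situation of (i), the columns of $B_\mu(v)$ form a basis of $Z_\mu(v)$, and $B_\mu E_\mu^*$ is the identity on that space. Proposition 2.4 gives $B_\mu=(\mathrm{id}\otimes\bigotimes_\nu B_\nu)\psi_\mu$, and the same formula for $v$ at the root. This proves (i).

For (ii), let $\tilde B_\mu$ be the contraction of the components of $x$ in the subtree at $\mu$. Induction from the leaves gives $E_\mu^*\tilde B_\mu=\mathrm{id}$. The range of $B_\mu(U(x))$ lies in that of $\tilde B_\mu$, so these maps coincide. Hence $\psi(U(x))=x$. ∎

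**Lemma 2.6.** *At every $x\in O$, the derivative of $U|_X$ is bounded below. The Hessian of $F|_X$ is the sum of a coercive and a compact operator, and is therefore Fredholm of index zero.*

*Proof.* The first claim follows by differentiating $\psi\circ U=\mathrm{id}$. With $\ell:=\langle AU(x)-b,\cdot\rangle$,
$$F''(x)[h,h']=\langle AU'(x)h,U'(x)h'\rangle+\ell\bigl(U''(x)[h,h']\bigr).$$
The first form is coercive. The second depends continuously on $\ell\in\mathcal V^*$. It has finite rank if $\ell$ is the $\mathcal H$-inner product with an elementary tensor. Such functionals separate the points of $\mathcal V$, so their span is dense in $\mathcal V^*$. The second form is thus compact. ∎

## 3 The Alternating Least Squares Algorithm as a Projection Method

By Proposition 2.4, every micro-step is well defined. Let $v_{k,0}:=v_k$, and let $v_{k,\mu}$ be the tensor after the $\mu$-th micro-step of that sweep. Then $v_{k+1}=v_{k,L}$. We write
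$$\delta_k:=\bigl(f(v_k)-f(v_{k+1})\bigr)^{1/2}.$$
The first lemma follows the projection argument of [8].

**Lemma 3.1.** *The iterates are bounded and $\sum_k\delta_k^2<\infty$. For $1\le\mu\le L$,*
$$Av_{k,\mu}-b\perp T_\mu(v_{k,\mu}),\qquad f(v_{k,\mu})=-\tfrac12\langle Av_{k,\mu},v_{k,\mu}\rangle,\qquad \|v_{k,\mu}-v_k\|\le C\delta_k .$$

*Proof.* The tensor $v_{k,\mu}$ minimises $f$ on the range of $W_\mu$. This subspace contains $v_{k,\mu-1}$ and $T_\mu(v_{k,\mu})$. Galerkin orthogonality gives the first two relations, and
$$f(v_{k,\mu-1})-f(v_{k,\mu})\ge\tfrac\alpha2\|v_{k,\mu}-v_{k,\mu-1}\|^2 .$$
Sum these inequalities and use the coercivity of $f$. ∎

**Lemma 3.2.** *Let $z$ map a ball containing the iterates into $\mathcal V$. Suppose that $\Lambda$ bounds both $\|z\|$ and the Lipschitz constant of $z$, and that $z(v)\in T_\mu(v)$ whenever $v\in\operatorname{range}U$. Then*
$$|\langle Av_k-b,z(v_k)\rangle|\le C\Lambda\delta_k .$$

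*Proof.* The function $v\mapsto\langle Av-b,z(v)\rangle$ vanishes at $v_{k,\mu}$ and has Lipschitz constant at most $C\Lambda$. ∎

The lemma applies to $z(v)=v$. By (2), it applies to
$$z(v)=h\otimes\bigotimes_{S\in\mathcal S_\mu}M_S(v)y_S,\qquad h\in V_\mu,\ y_S\in\mathcal H_{S^c}.\tag{3}$$
In the product case it also applies to $z(v)=Rv$, where $R$ is a bounded operator acting on one factor.

**Definition 3.3.** A tensor $v$ with finite ranks is *stationary* if $Av-b\perp T_\mu(v)$ for all $\mu$.

For $v=U(p)$ of full rank, this means $F'(p)=0$.

**Corollary 3.4.** *Every norm accumulation point of $(v_k)$ is stationary.*

*Proof.* Pass to the limit in Lemma 3.2 with the maps (3). Their values at $v$ span $T_\mu(v)$. ∎

## 4 Convergence Analysis

We first exclude loss of compactness, and then pass from subsequences to the whole sequence.

**Assumption 4.1.** One of the following conditions holds.

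- **(C1)** The embedding $\mathcal V\subseteq\mathcal H$ is compact.
- **(C2)** We are in the product case, and $A$ is a norm limit of finite sums of operators $B_1\otimes\dots\otimes B_d$ with bounded $B_\mu$.
- **(C3)** We are in the product case, and $\kappa(A)<\bigl((\sqrt d+1)/(\sqrt d-1)\bigr)^2$.
- **(C4)** We are in the product case, the format is rank one, and $\kappa(A)<\kappa_d$.

The proof for (C1) uses that a tree has one more node than it has edges. A similar sum over nodes and edges occurs in the tangent space projector of [20].

**Lemma 4.2.** *Under (C1), the sequence $(v_k)$ is relatively compact in $\mathcal V$.*

*Proof.* Any subsequence has a further subsequence that converges to some $\bar v$ weakly in $\mathcal V$ and strongly in $\mathcal H$. The ranks of $\bar v$ are at most $r_e$. For each side $S$, define
$$\Theta_S(v):=M_S(v)M_S(\bar v)^+\quad\text{on }Z_S(\bar v).$$
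This map is linear in $v$, its range lies in $Z_S(v)$, and $\Theta_S(\bar v)=\mathrm{id}$. For a node $\mu$, and for an edge $e$ with sides $S,S^c$, put
$$z_\mu(v):=\Bigl(\mathrm{id}\otimes\bigotimes_{S\in\mathcal S_\mu}\Theta_S(v)\Bigr)\bar v,\qquad z_e(v):=\bigl(\Theta_S(v)\otimes\Theta_{S^c}(v)\bigr)\bar v .$$
The map $z_\mu$ is a finite sum of maps (3). By Proposition 2.4, $z_e(v)\in T_\mu(v)$ for an endpoint $\mu$ of $e$. So Lemma 3.2 applies to all these maps.

Write $v_k=\bar v+w_k$ and expand with $\Theta_S(v_k)=\mathrm{id}+\Theta_S(w_k)$. By (2), a term with at least two factors $\Theta_S(w_k)$ has $\mathcal V$-norm $O(|w_k|)$, which tends to zero. Each side occurs once among the nodes and once among the edges. Hence the linear terms cancel in the following difference:
$$\sum_\mu z_\mu(v_k)-\sum_e z_e(v_k)=\bigl(L-(L-1)\bigr)\bar v+O(|w_k|).$$
It follows that $\langle Av_k-b,\bar v\rangle\to0$. Also $\langle Av_k-b,v_k\rangle\to0$. Therefore
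$$\langle Aw_k,w_k\rangle=\langle Av_k-b,w_k\rangle-\langle A\bar v-b,w_k\rangle\to0 .\qquad∎$$

In the product case, fix an orthonormal basis of each $H_\mu$. Let $\Pi_\mu^m$ be the projection onto its first $m$ vectors, and put $\Pi^m:=\bigotimes_\mu\Pi_\mu^m$. Operators on $H_\mu$ act on the $\mu$-th factor of $\mathcal V$.

**Lemma 4.3.** *Under (C2), the sequence $(v_k)$ is relatively compact.*

*Proof.* We use the construction of quasicentral approximate units [3]. For bounded $B$, the commutators $[\Pi_\mu^m,B]$ have finite rank, are bounded, and tend to zero strongly. Thus they tend to zero weakly in the Banach space of compact operators. By Mazur's lemma, convex combinations with arbitrarily large indices $m$ have arbitrarily small norm, simultaneously for finitely many $B$.

Given $\varepsilon>0$, condition (C2) therefore provides convex combinations $E_\mu$ of the $\Pi_\mu^m$ such that $R_\mu:=\mathrm{id}-E_\mu$ satisfies $\|[A,R_\mu]\|\le\varepsilon$ and $\|R_\mu b\|\le\varepsilon$. We have
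$$\langle AR_\mu v,R_\mu v\rangle=\langle Av-b,R_\mu^2v\rangle+\langle[A,R_\mu]v,R_\mu v\rangle+\langle R_\mu b,R_\mu v\rangle .$$
Lemma 3.2 gives $\limsup_k\|R_\mu v_k\|^2\le C\varepsilon$. So for large $k$, the tensor $v_k$ is within $C\sqrt\varepsilon$ of $E_1\cdots E_dv_k$. The latter lies in a bounded subset of a fixed finite-dimensional space. Since $\varepsilon$ is arbitrary, the claim follows. ∎

**Lemma 4.4.** *Under (C3) or (C4), the sequence $(v_k)$ is relatively compact.*

*Proof.* Consider a subsequence with weak limit $\bar v$. If $\bar v=0$, then $\langle Av_k,v_k\rangle=\langle b,v_k\rangle+o(1)\to0$. Assume now that $\bar v\neq0$. Choose $m_k\to\infty$ so slowly that $\Pi^{m_k}v_k\to\bar v$ in norm. Suppressing the index $k$, write
$$Q_\mu:=\mathrm{id}-\Pi_\mu^{m_k},\qquad w:=v-\Pi^{m_k}v .$$
The tensors $Q_\mu v=Q_\mu w$ tend weakly to zero, and $A\Pi^{m_k}v-b$ converges in norm. Hence Lemma 3.2 yields
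$$\langle Aw,Q_\mu w\rangle\to0\qquad(1\le\mu\le d).\tag{4}$$
We shall find a combination $z$ of the $Q_\mu w$, with bounded coefficients, such that
$$\|z\|\ge\|w\|,\qquad \langle w,z\rangle\ge c\|w\|\|z\|,\qquad c>\frac{\beta-\alpha}{\beta+\alpha},$$
with $c$ independent of $k$. This suffices. Indeed, $\|A-\frac{\alpha+\beta}2\mathrm{id}\|=\frac{\beta-\alpha}2$ gives
$$\langle Aw,z\rangle\ge\tfrac12\bigl((\alpha+\beta)c-(\beta-\alpha)\bigr)\|w\|^2,$$
so (4) implies $w\to0$. Note that the condition on $c$ is equivalent to $\kappa(A)<(1+c)/(1-c)$.

Under (C3), take $z:=Nw$ with $N:=\sum_\mu Q_\mu$. On the range of $\mathrm{id}-\Pi^{m_k}$, the spectrum of $N$ lies in $[1,d]$. From $(N-1)(d-N)\ge0$ we obtain
$$(d+1)\langle w,z\rangle\ge\|z\|^2+d\|w\|^2\ge2\sqrt d\,\|w\|\|z\|.$$
Thus we can take $c=2\sqrt d/(d+1)$.

Under (C4), write $v=\bigotimes_\mu p_\mu$ and put
$$\gamma_\mu:=\frac{\|Q_\mu p_\mu\|}{\|\Pi_\mu^{m_k}p_\mu\|},\qquad t:=\sum_\mu\gamma_\mu^2,\qquad \rho:=\prod_\mu(1+\gamma_\mu^2)=\frac{\|v\|^2}{\|\Pi^{m_k}v\|^2}.$$
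These numbers stay bounded because $\bar v\ne0$. Take $z:=\sum_\mu(1+\gamma_\mu^2)Q_\mu w$, so that $\|z\|\ge\|w\|$. The product structure gives
$$\|w\|^2=(1-\rho^{-1})\|v\|^2,\qquad \langle w,z\rangle=t\|v\|^2,\qquad \|z\|^2=t(1+t)\|v\|^2.\tag{5}$$
Since $\rho\le(1+t/d)^d$, definition (1) shows that we can take $c=c_d$. ∎

We now use the *Łojasiewicz–Simon inequality* [24, 7, 12]. Let $F$ be real analytic near a critical point $\bar x$ in a Hilbert space, and let $F''(\bar x)$ be Fredholm of index zero. Then there are $\theta\in(0,\frac12]$ and $C$ such that
$$|F(x)-F(\bar x)|^{1-\theta}\le C\|\nabla F(x)\|\tag{6}$$
near $\bar x$. If the Hessian is invertible, one can take $\theta=\frac12$. The way we apply (6) follows [1, 26].

**Theorem 4.5.** *Let $A$ be any bounded self-adjoint coercive operator. If $(v_k)$ has a norm accumulation point $\bar v$ of full rank, then $v_k\to\bar v$ and $\sum_k\|v_{k+1}-v_k\|<\infty$. The error is $O(q^k)$ for some $q<1$ if $\theta=\frac12$, and $O(k^{-\theta/(1-2\theta)})$ otherwise.*

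*Proof.* Take any chart from Lemma 2.5 with $\bar v\in\mathcal N$, and restrict $F$ to $X$. By Corollary 3.4, $\psi(\bar v)$ is a critical point. By Lemma 2.6, inequality (6) holds near it.

Suppose that $v_k$ is close to $\bar v$ and $\delta_k$ is small. Then all $v_{k,\mu}$ lie in $\mathcal N$ and have full rank. By Proposition 2.4 and Lemma 3.1, the $\mu$-th partial gradient of $F$ vanishes at $\psi(v_{k,\mu})$. Since $\psi$ and $\nabla F$ are locally Lipschitz,
$$\|\nabla F(\psi(v_k))\|\le C\delta_k .\tag{7}$$
Put $e_k:=f(v_k)-f(\bar v)\ge0$. If $e_k=0$, the sequence is constant from then on. Otherwise (6), (7) and concavity give
$$e_k^\theta-e_{k+1}^\theta\ge\theta e_k^{\theta-1}\delta_k^2\ge c\,\delta_k\ge c'\|v_{k+1}-v_k\|.$$
Choose $k_0$ with $\|v_{k_0}-\bar v\|$ and $e_{k_0}$ sufficiently small. We have $\delta_k^2\le e_{k_0}$ for $k\ge k_0$. By induction, the last inequality keeps all later iterates in the neighbourhood where it is valid. Summation proves finite length and $\|v_k-\bar v\|\le Ce_k^\theta$. The rates follow from $e_k-e_{k+1}\ge c\,e_k^{2-2\theta}$. ∎

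**Lemma 4.6.** *Fix $A$ and a tree format. There is a meagre set $\mathcal E\subset\mathcal V$ such that, for $b\notin\mathcal E$, there are at most countably many stationary tensors with ranks at most $r_e$. Each nonzero one lies in a chart for its own ranks in which the Hessian at that point is invertible.*

*Proof.* For each of the finitely many possible rank vectors, apply Lemma 2.5 to the format with those ranks. By separability, countably many charts cover all nonzero tensors in question. In one chart, consider
$$G(x,b):=\nabla F(x)=U'(x)^*(AU(x)-b),\qquad x\in O .$$
By Lemma 2.6, $\partial_bG$ is surjective and $\partial_xG$ is Fredholm of index zero. Hence $G^{-1}(0)$ is a smooth separable manifold. Its projection to $b$ is Fredholm of index zero, and is regular exactly where $\partial_xG$ is invertible.

The Sard–Smale theorem [25] states that the critical values of a smooth Fredholm map between separable Hilbert manifolds form a meagre set. Let $\mathcal E$ be the union of these sets over our charts. For $b\notin\mathcal E$, the zeros of $G(\cdot,b)$ are nondegenerate, hence isolated and countable. Every stationary tensor in the chart corresponds to such a zero. ∎

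**Theorem 4.7.** *Let Assumption 4.1 hold, and let the initial guess be arbitrary.*

(a) *The sequence $(v_k)$ is relatively compact, and its accumulation points are stationary. If one of them has full rank, the sequence converges.*

(b) *In the rank-one format, $(v_k)$ converges in norm for every $b$, with finite length.*

(c) *In every tree format, $(v_k)$ converges in norm if $b\notin\mathcal E$. The convergence is then R-linear whenever the limit has full rank.*

*Proof.* Part (a) combines Lemmas 4.2–4.4, Corollary 3.4 and Theorem 4.5.

For (b), Lemma 3.1 shows that either $v_k=0$ for all $k\ge1$, or $f(v_k)<0$ for some $k$. In the second case all accumulation points are nonzero, so they have full rank.

For (c), the set of accumulation points is connected, because the sequence is relatively compact and $v_{k+1}-v_k\to0$. By Lemma 4.6 this set is countable, so it is a single point. The rate follows from Theorem 4.5 with $\theta=\frac12$. ∎

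Now let $V_\mu^1\subseteq V_\mu^2\subseteq\dots$ be finite-dimensional subspaces whose union is dense in $V_\mu$.

**Theorem 4.8.** *Consider the rank-one format under Assumption 4.1, with $b\notin\mathcal E$ and $\eta>0$. There are $C$ and $n_0$ with the following property. For all $n\ge n_0$, every ALS sequence in $\bigotimes_\mu V_\mu^n$ with $f(v_0)\le-\eta$ satisfies*
$$\#\{k:\delta_k>\varepsilon\}\le C\log(1/\varepsilon)\qquad(0<\varepsilon\le\tfrac12).$$

*Proof.* The proofs of Corollary 3.4 and Lemmas 4.2–4.4 use only boundedness, Lemma 3.2 and $\delta_k\to0$. They do not require the sweeps to belong to one run. They also apply to discrete sweeps with $n\to\infty$. For this, replace the fixed vectors $h$ in (3) by their projections onto $V_\mu^n$, which causes an error $o(1)$. In the product case, choose the bases so that the $V_\mu^n$ are spanned by initial segments.

Two facts follow. First, the set $\mathcal K$ of stationary rank-one tensors with $f\le-\eta$ is compact, since its elements are fixed by a sweep. By Lemma 4.6 it is finite. Second, for each neighbourhood of $\mathcal K$ there are $\delta_*>0$ and $n_0$ such that $v_k$ lies in that neighbourhood whenever $n\ge n_0$ and $\delta_k\le\delta_*$.

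Take a chart at a point of $\mathcal K$ as in Lemma 4.6. The discrete tensors correspond to the affine spaces $X^n:=X\cap\prod_\mu V_\mu^n$, whose union is dense in $X$. The Hessian is invertible and is a compact perturbation of a coercive operator. Hence its compressions to $X^n$ are uniformly invertible for large $n$. The inverse function theorem, with constants uniform in $n$ as in [5], gives a critical point $x^n$ of $F|_{X^n}$ with
$$\|x-x^n\|\le C\|\nabla(F|_{X^n})(x)\|$$
for all $x\in X^n$ in a fixed neighbourhood. The discrete version of (7) now gives $|f(v_k)-F(x^n)|\le C\delta_k^2$.

Let $\delta\le\delta_*$, and consider the indices with $\delta/2<\delta_k\le\delta$. Their values $f(v_k)$ lie in $\#\mathcal K$ intervals of length $2C\delta^2$. Any two of these values differ by more than $\delta^2/4$. So there are at most $(8C+1)\#\mathcal K$ such indices. In addition, at most $|\min f|/\delta_*^2$ indices have $\delta_k>\delta_*$. Summation over dyadic values of $\delta$ completes the proof. ∎

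## 5 Divergence above the Critical Condition Number

Alternating methods can fail to converge in norm, as Hundal's example for convex projections shows [17]. Our mechanism is different. An energy barrier prevents one part of the iterate from vanishing, while translating that part always lowers the energy. The use of translations to exclude stationary points is familiar from semilinear equations [10].

We begin with the barrier. For $\gamma\in[0,\infty)^d$, let $w(\gamma)$ be the vector with entries $\prod_{\mu\in I}\gamma_\mu$, indexed by the nonempty sets $I\subseteq\{1,\dots,d\}$. Put $\mathbf 1:=(1,\dots,1)$.

**Lemma 5.1.** *Let $\kappa>\kappa_d$. There are a unit vector $\sigma$ with positive entries and numbers $0<a_0<a_1$ such that*
$$q(\gamma):=\kappa\bigl(1+|w(\gamma)|^2\bigr)-(\kappa-1)\langle\sigma,w(\gamma)\rangle^2$$
*has the following properties. With $w_0:=w(a_0\mathbf 1)$ and $q_0:=q(a_0\mathbf 1)$, we have $q(a_1\mathbf 1)<q_0$, and $q(\gamma)\ge q_0$ whenever $|w(\gamma)|=|w_0|$.*

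*Proof.* Choose $a_0$ so that $t=da_0^2$ attains the minimum in (1). Let $w_0'$ be the derivative of $w(a\mathbf 1)$ at $a_0$. Its entries are $|I|a_0^{|I|-1}$. The calculation (5), with all $\gamma_\mu=a_0$, shows that the angle between $w_0$ and $w_0'$ has cosine $c_d$. Let $\sigma$ be the unit vector that bisects this angle. Then
$$\frac{d}{da}q(a\mathbf 1)\Big|_{a=a_0}=|w_0||w_0'|\bigl(2\kappa c_d-(\kappa-1)(1+c_d)\bigr)=|w_0||w_0'|\bigl(1+c_d-\kappa(1-c_d)\bigr)<0 .$$
So any $a_1$ slightly larger than $a_0$ has the first property.

Now let $|w(\gamma)|=|w_0|$, that is, $\prod_\mu(1+\gamma_\mu^2)=(1+a_0^2)^d$. Put $x_\mu:=(1+a_0\gamma_\mu)/(1+a_0^2)$. The Cauchy–Schwarz inequality gives $x_\mu^2\le(1+\gamma_\mu^2)/(1+a_0^2)$. Hence $\prod_\mu x_\mu\le1$, and the inequality of the means gives $\sum_\mu x_\mu^{-1}\ge d$. We have
$$\langle w_0,w(\gamma)\rangle=(1+a_0^2)^d\prod_\mu x_\mu-1,$$
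$$a_0\langle w_0',w(\gamma)\rangle=(1+a_0^2)^d\Bigl(\prod_\mu x_\mu\Bigr)\Bigl(d-\frac1{1+a_0^2}\sum_\mu x_\mu^{-1}\Bigr).$$
Both quantities are nonnegative and are largest at $\gamma=a_0\mathbf 1$. Thus $0\le\langle\sigma,w(\gamma)\rangle\le\langle\sigma,w_0\rangle$, which gives $q(\gamma)\ge q_0$. ∎

**Theorem 5.2.** *Consider the product case with infinite-dimensional spaces $H_1,\dots,H_d$, and let $\kappa>\kappa_d$. There are an operator $A$ with $\mathrm{id}\le A\le\kappa\,\mathrm{id}$, a tensor $b$, and a nonempty open set of initial guesses for which the rank-one ALS sequence has no norm convergent subsequence.*

*Proof.* All infinite-dimensional separable Hilbert spaces are isometric, so we may choose a convenient model.

*Step 1: the spaces.* Let $Y$ be the space of real trigonometric polynomials of degree at most $n$, with the $L^2(0,2\pi)$ norm. The integer $n$ is fixed in Step 3. Let $G$ be the space of real functions in $L^2(\mathbb R)$ whose Fourier transform is supported in $[-\frac12,\frac12]$. The translations $R_\tau u:=u(\cdot-\tau)$ act orthogonally on $Y$ and $G$, with bounded generators. Let them act trivially on $\mathbb R$. Define
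$$H_\mu:=Y_\mu\otimes(\mathbb R\oplus G),\qquad Y_1=Y_2:=Y,\qquad Y_\mu:=\mathbb R\quad(\mu\ge3).$$
Then $R_\tau$ acts on $\mathcal V$. Its generator is $D=\sum_\mu D_\mu$, where $D_\mu$ is bounded and acts on the $\mu$-th factor. We have the invariant orthogonal decomposition
$$\mathcal V=\bigoplus_{I\subseteq\{1,\dots,d\}}\mathcal V^I,\qquad \mathcal V^I\cong Y\otimes Y\otimes G^{\otimes I}.$$
The components of $v$ are denoted by $v^I$. With an orthonormal basis $(y_i)$ of $Y$, put $b:=\sum_iy_i\otimes y_i\in\mathcal V^\emptyset$. This tensor is invariant under $R_\tau$.

*Step 2: the operator.* Let $y\in Y$ be a unit vector with constant Fourier coefficients. Let $g\in G$ be a unit vector whose Fourier transform is constant on $[-\frac12,\frac12]$. The functions $\langle R_\tau y,y\rangle$ and $\langle R_\tau g,g\rangle$ are the Fourier transforms of the uniform probability measures $\nu_y$ on $\{-n,\dots,n\}$ and $\nu_g$ on $[-\frac12,\frac12]$.

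For $I\ne\emptyset$, put $z_I:=y\otimes y\otimes g^{\otimes I}$. Let $\pi_I$ be the even density of $\nu_y*\nu_y*\nu_g^{*|I|}$. Let $\zeta_I\in L^2(\mathbb R)$ be the real unit vector with unitary Fourier transform $\sqrt{\pi_I}$. Then
$$\langle R_\tau z_I,z_I\rangle=\langle R_\tau\zeta_I,\zeta_I\rangle\qquad(\tau\in\mathbb R).$$
So $R_\tau z_I\mapsto R_\tau\zeta_I$ defines an isometry on the closed span of these tensors. Extension by zero gives a contraction $J_I:\mathcal V^I\to L^2(\mathbb R)$ that commutes with translations.

The measure $\nu_y*\nu_g$ is uniform on an interval of length $2n+1$. A shift by at most $d/2$ changes its density by at most $d/(2n+1)$ in $L^1$. Since $\pi_I=\pi_{\{1\}}*\nu_g^{*(|I|-1)}$, we obtain
$$\|\zeta_I-\zeta_{\{1\}}\|^2\le\|\pi_I-\pi_{\{1\}}\|_{L^1}\le\frac d{2n+1}.\tag{8}$$
With $\sigma$ from Lemma 5.1 and $\omega(s):=\frac12+\frac1\pi\arctan s$, define
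$$Jv:=\sum_{I\ne\emptyset}\sigma_IJ_Iv^I,\qquad \langle Av,v\rangle:=\kappa\|v\|^2-(\kappa-1)\int_{\mathbb R}\omega\,|Jv|^2\,ds .$$
We have $\|J\|\le1$ and $0<\omega<1$. Hence $\mathrm{id}\le A\le\kappa\,\mathrm{id}$.

*Step 3: an invariant open set.* Let $v=\bigotimes_\mu p_\mu$ and $m:=\|v^\emptyset\|$. Then $\langle b,v\rangle\le m$, so $f(v)<0$ implies $m>0$. In that case let $\gamma_\mu$ be the norm of the part of $p_\mu$ in $Y_\mu\otimes G$, divided by the norm of its part in $Y_\mu$. We have $\|v^I\|=m\prod_{\mu\in I}\gamma_\mu$. Therefore
$$\|v\|^2=m^2\bigl(1+|w(\gamma)|^2\bigr),\qquad \|Jv\|\le m\langle\sigma,w(\gamma)\rangle,$$
and
$$f(v)\ge\tfrac12m^2q(\gamma)-m\ge-\frac1{2q(\gamma)} .\tag{9}$$
Let $\mathcal O$ be the relatively open set of rank-one tensors with
$$f(v)<-\frac1{2q_0}\qquad\text{and}\qquad |w(\gamma)|>|w_0| .$$
The segment between two consecutive micro-iterates consists of rank-one tensors, and $f$ does not increase along it. By (9) and Lemma 5.1, a segment starting in $\mathcal O$ cannot meet the set $|w(\gamma)|=|w_0|$. Thus ALS never leaves $\mathcal O$.

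To see that $\mathcal O$ is not empty, take $p_\mu:=y\otimes(1,a_1g)$ for $\mu\le2$ and $p_\mu:=(1,a_1g)$ for $\mu\ge3$. Their product $u$ satisfies
$$\langle b,u\rangle=1,\qquad \gamma=a_1\mathbf 1,\qquad Ju=\sum_{I\neq\emptyset}\sigma_Ia_1^{|I|}\zeta_I .$$
By (8), $\|Ju\|\to\langle\sigma,w(a_1\mathbf 1)\rangle$ as $n\to\infty$. Since $q(a_1\mathbf 1)<q_0$, we can fix $n$ with $\kappa\|u\|^2-(\kappa-1)\|Ju\|^2<q_0$. As $\omega(s)\to1$ for $s\to+\infty$, we have $\tilde q:=\langle AR_\tau u,R_\tau u\rangle<q_0$ for large $\tau$. The tensor $R_\tau u/\tilde q$ has energy $-1/(2\tilde q)$ and lies in $\mathcal O$.

*Step 4: there is no accumulation point.* For every $v\in\mathcal V$,
$$f(R_\tau v)=\frac\kappa2\|v\|^2-\langle b,v\rangle-\frac{\kappa-1}2\int\omega(s+\tau)|Jv(s)|^2\,ds .$$
Differentiation at $\tau=0$ gives
$$\sum_\mu\langle Av-b,D_\mu v\rangle=-\frac{\kappa-1}2\int\omega'\,|Jv|^2\,ds .$$
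Let $v_0\in\mathcal O$. By Lemma 3.2, the left side tends to zero along $(v_k)$. Since $\omega'>0$, a norm accumulation point $\bar v$ would satisfy $J\bar v=0$.

Put $m:=\|\bar v^\emptyset\|$. Passing to the limit in Step 3, we have $\langle b,\bar v\rangle\le m$ and $\|\bar v\|^2\ge m^2(1+|w_0|^2)$. Hence $\langle A\bar v,\bar v\rangle=\kappa\|\bar v\|^2\ge m^2q_0$, and so $f(\bar v)\ge-1/(2q_0)$. This contradicts $f(\bar v)\le f(v_0)<-1/(2q_0)$. ∎

## 6 Examples

### 6.1 Elliptic equations on product domains

Let $\Omega=\Omega_1\times\dots\times\Omega_d$ with bounded Lipschitz domains $\Omega_\mu$. Put $V_\mu=H_0^1(\Omega_\mu)$ and $H_\mu=L^2(\Omega_\mu)$. Then $\mathcal V=H_0^1(\Omega)$ with an equivalent norm, and (C1) is Rellich's theorem. Consider
$$\langle Au,v\rangle=\int_\Omega K\nabla u\cdot\nabla v+c\,uv,$$
where $K$ is bounded, measurable, symmetric and uniformly positive definite, and $0\le c\in L^\infty(\Omega)$. The coefficients need no tensor structure.

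By Theorem 4.7, the inner iteration of the proper generalised decomposition converges in $H^1(\Omega)$ for every load in $H^{-1}(\Omega)$ and every initial guess. Tensor train and hierarchical ALS converge in $H^1(\Omega)$ for all loads outside a meagre set.

### 6.2 Parametric and stochastic equations

Let $\Omega$ be a bounded domain, and let $\Gamma_2,\dots,\Gamma_d$ be compact metric spaces with Borel probability measures. Put $\Gamma=\Gamma_2\times\dots\times\Gamma_d$. On the Hilbert tensor product $H_0^1(\Omega)\otimes L^2(\Gamma_2)\otimes\dots\otimes L^2(\Gamma_d)$, consider
$$\langle Au,v\rangle=\int_\Gamma\int_\Omega a(x,y)\,\nabla_xu\cdot\nabla_xv\,dx\,dy .$$
Assume that $a$ has a positive lower bound and that $y\mapsto a(\cdot,y)\in L^\infty(\Omega)$ is continuous. Partitions of unity on the $\Gamma_\mu$ approximate $a$ uniformly by finite sums of products. Hence (C2) holds, and Theorems 4.7 and 4.8 apply for every contrast $\sup a/\inf a$.
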